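\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Fisher Information Determines the Cost of Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher-adaptive samplers, including the recent Geometry-Aware Score-Repellent Monte Carlo, use the Fisher matrix $S=\Cov_\pi(\nabla\log\pi)$ to undo the anisotropy of a target $\pi$ on $\R^d$. We determine what sampling still costs once anisotropy is gone. Let $\Sigma$ be the covariance of $\pi$. Over all log-concave targets with $\tr(\Sigma S)\le F$, where $F\ge2d$, the optimal number of first-order queries per effective sample is
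\[
\widetilde\Theta\bigl(\min\{\sqrt F,\,d\}\bigr).
\]
No smoothness, strong convexity or condition number is assumed. The upper bound is attained by an exactly simulated particle that falls under gravity and bounces on the graph of $-\log\pi$. The lower bound holds for every adaptive algorithm, even with derivatives of all orders, and persists over runs of any polynomial length. In particular, for $1$-strongly log-concave targets with $I\preceq S\preceq2I$ the cost is $\widetilde\Theta(\sqrt d)$, whereas it is known to be $d^{o(1)}$ at constant accuracy when the same bounds hold for the Hessian at every point. For targets whose score is within $G$ of a Gaussian score, a variant costs $\widetilde O(1+G)$ per effective sample. This improves the earlier $\widetilde O(1+G^2)$ and is also optimal.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) method is usually judged by its effective sample size per evaluation of the target $\pi\propto e^{-U}$ and its score $s=-\nabla U$. Much of the work on improving this ratio concerns geometry. FisherMALA \cite{titsias} preconditions its proposals with the inverse of the Fisher matrix $S=\E_\pi[ss^\top]$, and the benefits and costs of such preconditioners are quantified in \cite{hl,hmn}.

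Hu, Chen and Eun \cite{ga} recently gave $S$ a second role, as the metric in which a score-repellent sampler \cite{srmc} should respond to its own history. Their analysis also shows where linear geometry stops helping. For mean estimation with independent surrogate draws, strong repellence leaves a limiting covariance proportional to the Cram\'er--Rao gap $\Sigma-S^{-1}$, where $\Sigma=\Cov_\pi(X)$. The gap vanishes exactly for Gaussians. An affine-invariant measure of it is the \emph{standardized Fisher information}
\[
F(\pi)\triangleq\tr(\Sigma S)\ \ge\ d .
\]

Existing complexity theory does not use this quantity. The matrix $S$ is the \emph{average} Hessian of $U$, while the fastest samplers need bounds on the Hessian at every point. If $I\preceq\nabla^2U\preceq2I$, a sample of constant total variation accuracy costs $d^{o(1)}$ queries \cite{oai}; see \cite{zs} for a superpolylogarithmic lower bound and \cite{pbps} for acceleration in the condition number. Without smoothness, the bounds we know are much larger. A general isotropic log-concave target costs $\widetilde O(d^2)$ evaluations from a warm start \cite{kv}. A Gaussian perturbed by a convex $G$-Lipschitz potential costs $\widetilde O(1+G^2)$ \cite{gll,fyc}. On the other side, the polynomial sampling lower bounds of \cite{chewi} use Gaussians, which become free after $O(d)$ queries, so they do not constrain a long adaptive run. The lower bound of \cite{gelu} does concern long runs, but for normalizing constants of well-conditioned targets.

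This raises the following question: \emph{if a sampler may learn any geometry and use its whole history, how many queries must it still pay for each effective sample?} We show that, in the minimax sense over log-concave targets, the Fisher information gives the answer.

Our contributions are as follows:

1. We construct a sampler that leaves $\pi$ exactly invariant and, after a burn-in, spends $\widetilde O(\min\{\sqrt{F(\pi)},d\})$ queries per effective sample on every log-concave target with finite potential and finite Fisher information (Theorem~\ref{thm:flat}).

2. With a Gaussian reference measure, the same construction costs $\widetilde O(1+G)$, where $G$ is a moment norm of the non-Gaussian part of the score (Theorem~\ref{thm:gauss}).

3. We prove matching lower bounds for all algorithms that use local information about $U$ (Theorems~\ref{thm:lower} and~\ref{thm:law}). In the hard targets both $\Sigma$ and $S$ can be taken to be multiples of the identity, so there is no anisotropy left to correct.

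The sampler combines known components. Lifting to the epigraph of $U$ is the basis of slice sampling \cite{neal} and of \cite{kv}. Reflections at random times come from the bouncy particle sampler \cite{pdw,bps}, and were combined with Hamiltonian flows in \cite{vanetti,boom}. For the bouncy particle sampler applied directly to a smooth convex $U$, the relaxation bound of \cite{luwang} carries an extra factor $\sqrt d$. Eberle and L\"orler \cite{el} showed that randomized Hamiltonian dynamics with specular reflection in a smooth convex domain loses no such factor, and theirs is the result closest to Proposition~\ref{prop:mix}. The test function in our proof is the usual one in $L^2$ hypocoercivity \cite{dms}. What we add is a scaling of the epigraph under which the number of reflections is controlled by Fisher information, together with a soft wall that can be simulated and analyzed without smoothness. The lower bound uses a Poisson version of Nazarov's random polytope \cite{nazarov} and Broder's min-wise hashing \cite{broder}.

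\section{The Epigraph Bouncy Sampler with Fixed Parameters}\label{sec:ebs}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm and $|w|_A^2=w^\top Aw$. An unsubscripted $\|\cdot\|$ is an $L^2$ norm under the relevant stationary law. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of logarithms of the parameters.

\textbf{Assumptions.} The potential $U:\R^d\to\R$ is convex and $\pi\propto e^{-U}$ is a probability density with finite $S$. A \emph{query} at $x$ returns $U(x)$ and a subgradient $\nabla U(x)$, chosen by an arbitrary fixed Borel rule. Integration by parts gives $\E_\pi\nabla U=0$ and $\E_\pi[X\nabla U^\top]=I$, and hence $\Sigma\succeq S^{-1}$.

\textbf{Basic structure.} Fix $m\in\{0,1\}$, a gravity $b\ge1$, a stiffness $\Lambda\ge2$ and a mean duration $T\ge1$. The choices $m=0$ and $m=1$ correspond to a flat and a Gaussian reference measure. Put $\Phi(x)=U(x)-\frac m2|x|^2$, and for $z=(x,y)\in\R^{d+1}$ define
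\[
u(z)=\Phi(x)-by,\qquad W_0(z)=\tfrac m2|x|^2+by,\qquad W_1=\Lambda u_+,\qquad W=W_0+W_1 .
\]
Let $\bar\pi\propto e^{-W}$ and $\nu=\bar\pi\otimes\mathcal N(0,I_{d+1})$. In the variables $x$ and $E=-u(z)$, the density of $\bar\pi$ is proportional to $e^{-U(x)}e^{-E-\Lambda E_-}$. So $x\sim\pi$, and the height $E$ is independent of $x$, with
\begin{equation}\label{eq:height}
E\overset{d}=E_1-\frac{E_2}{\Lambda-1},\qquad \bar\pi(u>0)=\frac1\Lambda ,
\end{equation}
where $E_1,E_2$ are independent standard exponentials.

The particle $\omega_t=(z_t,v_t)$ follows the explicit flow $\dot z=v$, $\dot v=-\nabla W_0(z)$. It bounces at rate $\lambda$, reflecting its velocity:
\begin{equation}\label{eq:bounce}
\lambda(z,v)=\Lambda\,\1\{u(z)>0\}\,\langle v,\nabla u\rangle_+,\qquad
v\mapsto v-2\langle v,n\rangle n,\qquad n=\frac{\nabla u}{|\nabla u|}.
\end{equation}
Here $\nabla u=(\nabla\Phi(x),-b)$, which depends only on $x$.

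\medskip\noindent\textbf{Algorithm 1} (one step of the epigraph bouncy sampler from $x$).
\begin{enumerate}\itemsep0pt
\item With probability $1/2$, return $x$.
\item Otherwise draw $E$ as in \eqref{eq:height}, $v\sim\mathcal N(0,I_{d+1})$, and an exponential time $\tau$ of mean $T$.
\item Run the particle from $z=(x,(\Phi(x)+E)/b)$ and $v$ for time $\tau$, and return $x_\tau$.
\end{enumerate}
Let $K$ be the resulting Markov kernel on $\R^d$.

\begin{proposition}[Well-posedness and invariance]\label{prop:inv}
The particle bounces finitely often in finite time and leaves $\nu$ invariant. Hence $\pi K=\pi$ for every choice of the parameters.
\end{proposition}

\textbf{Relaxation in a constant number of steps.} The second proposition reduces mixing to a weak Poincar\'e inequality for $\bar\pi$. It involves no upper bound on the curvature of $U$.

\begin{proposition}[Relaxation]\label{prop:mix}
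Let $\eta\in(0,1)$ and $b\ge mT$. Suppose that
\begin{equation}\label{eq:wpi}
\sd_{\bar\pi}(g)\le T\|\nabla g\|+\tfrac\eta8\|g\|_\infty\qquad\text{for all bounded }g\in H^1(\bar\pi).
\end{equation}
Let $D\ge1+\sqrt{5(d+1)}+T\|\nabla W_0\|$ and $\Lambda=(24D/\eta)^2$. Then for all $f:\R^d\to[-1,1]$ and $j\ge0$,
\begin{equation}\label{eq:mix}
\|K^jf-\pi f\|\le e^{-j/400}\sd_\pi(f)+\eta .
\end{equation}
\end{proposition}

Proofs are in Appendix~\ref{app:A}. Summing autocovariances in \eqref{eq:mix} shows that the stationary chain satisfies
\begin{equation}\label{eq:mse}
\E\Bigl(\frac1N\sum_{j=1}^Nf(X_j)-\pi f\Bigr)^2\le\frac{801\Var_\pi f}{N}+\eta .
\end{equation}
By Cauchy--Schwarz, a chain started from $\pi_0$ is within $\|d\pi_0/d\pi\|\,(e^{-j/400}+\eta)$ of $\pi$ in total variation after $j$ steps. The cost of a step will be polylogarithmic in $1/\eta$, so the term $\eta$ can be made negligible.

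\section{The Optimal Cost of an Effective Sample}\label{sec:cost}

\textbf{Flat reference.} Given a metric $A\succ0$, we run Algorithm~1 in the coordinates $A^{-1/2}x$.

\begin{theorem}[Cost in terms of Fisher information]\label{thm:flat}
Let $A\succeq\Sigma$, $F_A=\tr(AS)$ and $\eta\in(0,1)$. Take $m=0$ and $b=\sqrt d$. There are $T$ and $\Lambda$, depending only on $d$ and $\eta$, for which $K$ satisfies \eqref{eq:mix} and can be simulated exactly. In stationarity, the expected number of queries per step is at most
\[
C\bigl(\sqrt d+\E_\pi|s|_A\bigr)\sqrt{\log(2d)}\,\log(2F_A/\eta).
\]
Moreover, $\sqrt d+\E_\pi|s|_A$ is at most $2\sqrt{F_A}$, and it is at most $Cd$ if $A\preceq2\Sigma$.
\end{theorem}

The choice $b=\sqrt d$ matches the fluctuations of $U(X)$, so the vertical coordinate has variance $O(1)$. The particle then bounces about $\sqrt d+\E_\pi|s|_A$ times per unit time, and convexity locates each bounce with logarithmically many queries. The algorithm does not need to know $F_A$. The inverse-Fisher metric $A=\lambda_{\max}(\Sigma S)S^{-1}$ gives $F_A=d\,\lambda_{\max}(\Sigma S)$, while $A=\Sigma$ gives the smallest admissible value $F(\pi)$.

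\begin{remark}[Regression posteriors]
Let $U(x)=\frac12x^\top Hx+\sum_i\phi_i(a_i^\top x)$, with $H\succ0$ and convex $1$-Lipschitz losses $\phi_i$, such as the logistic, hinge or quantile loss. Let $p_i$ and $\sigma_i$ be the posterior density and standard deviation of $a_i^\top X$. Then $S=H+\sum_ia_ia_i^\top\int p_i\,d\phi_i'$. Since $\Sigma\preceq H^{-1}$ and $p_i\le1/\sigma_i$ \cite[Lemma~5.5]{lv}, we get $F(\pi)\le d+2\sum_i\sigma_i$ for every design.
\end{remark}

\textbf{Gaussian reference.} For nearly Gaussian targets, only the non-Gaussian part of the score has to be paid for.

\begin{theorem}[Cost in terms of the score residual]\label{thm:gauss}
Let $N\ge1$ and $\eta\in(0,1)$. Suppose we are given $A$, $x_*$, $G$ and $p\ge C\log(Nd(2+G)/\eta)$ such that
\[
\Sigma\preceq2A,\qquad \bigl(\E_\pi|s(X)+A^{-1}(X-x_*)|_A^p\bigr)^{1/p}\le G .
\]
Then there is a choice of parameters with $m=1$ for which $K$ satisfies \eqref{eq:mix}. From $X_0\sim\pi$, one can reproduce $N$ steps of this chain, except on an event of probability $\eta$, with an expected number of queries at most $C(1+G)p^{5/2}$ per step.
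\end{theorem}

For $A=\Sigma$, $x_*=\E_\pi X$ and $p=2$, the moment norm above equals $\sqrt{F(\pi)-d}$. Thus $G$ is a higher-moment version of the Cram\'er--Rao gap. The hypothesis holds for every $p$ when $U=\frac12|x|^2+\Phi$ with $\Phi$ convex and $G$-Lipschitz.

\textbf{Lower bound for all adaptive samplers.} A \emph{local algorithm} is a randomized adaptive algorithm, with unlimited memory and computation, whose query at $x$ returns the germ of $U$ at $x$. It therefore sees all derivatives that exist there. It outputs a random probability measure $\hat\pi$, such as a weighted empirical measure. We say it has \emph{effective sample size} $M$ on $\pi$ if
\[
\E(\hat\pi f-\pi f)^2\le1/M\qquad\text{for every measurable }f:\R^d\to[-1,1].
\]
This is the guarantee given by $M$ independent samples. The model includes adaptive MCMC, self-normalized importance sampling, and the history-dependent samplers of \cite{srmc,ga}.

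\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge100$, $\ell=\log(Md)$, and suppose that $r_*=\min\{G/\sqrt\ell,\,d/\ell^2\}\ge C$. There is a family of targets $U=\frac12|x|^2+\Phi$, with $\Phi$ convex and $G$-Lipschitz, such that:
\begin{enumerate}\itemsep0pt
\item[(i)] Each target has $\Sigma\preceq I$ and $\tr S\le(\sqrt d+G)^2$. If $d$ is a power of two, $\Sigma$ and $S$ are multiples of $I$.
\item[(ii)] A local algorithm with effective sample size $M$ on every target in the family makes at least $cMr_*$ queries in expectation on one of them.
\item[(iii)] A local algorithm that returns one point with law within total variation $1/10$ of the target, for every target in the family, makes at least $cr_*$ queries in expectation on one of them.
\end{enumerate}
\end{theorem}

To account for burn-in, we use the standard normalization of \cite{kv}. Call $\pi$ \emph{$R$-bounded} if $\E_\pi|X|^2\le R^2$ and the unit ball lies in the level set of $\pi$ of mass $1/8$. Let $Q(d,F,R,M)$ be the least worst-case expected number of queries that achieves effective sample size $M$ on all $R$-bounded targets with $F(\pi)\le F$.

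\begin{theorem}[Optimal cost]\label{thm:law}
If $F\ge2d$, $R\ge\sqrt d$, $M\ge d^3$ and $d\ge C\log^2(2M)$, then, up to powers of $\log(MFR)$,
\[
Q(d,F,R,M)=\widetilde\Theta\bigl(M\min\{\sqrt F,\,d\}\bigr).
\]
\end{theorem}

Proofs are in Appendix~\ref{app:B}.

\begin{remark}[Average versus pointwise curvature]
Consider the $1$-strongly log-concave targets with $I\preceq S\preceq2I$, on which Fisher preconditioning has essentially nothing to do. Theorem~\ref{thm:flat} with $A=I$, and Theorem~\ref{thm:lower} with $G=\sqrt d/4$, show that an effective sample costs $\widetilde\Theta(\sqrt d)$. By part (iii), the $d^{o(1)}$ bound of \cite{oai} becomes false if $\nabla^2U\preceq2I$ is only required on average.
\end{remark}

\section{Conclusion and Future Directions}

The Fisher matrix has been used to choose the geometry of a sampler. For log-concave targets, its standardized trace also fixes the optimal worst-case cost of an effective sample, and no use of history or higher derivatives lowers that cost by more than logarithmic factors.

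\textbf{Future directions.} When $F(\pi)-d\ll d$, our matching upper bound needs a moment of logarithmic order, and we do not know whether the second moment suffices. The burn-in is taken from \cite{kv} and is not optimized. Finally, the lower bound concerns accuracy for all bounded test functions, so particular quantities such as the mean may be cheaper.

\appendix

\section{Proofs of Section \ref{sec:ebs}}\label{app:A}

\paragraph{Summary of Appendix \ref{app:A}.} We prove invariance by reversing paths, record two properties of the Langevin generator of $\bar\pi$, and derive relaxation from Dynkin's formula.

\subsection{Proof of Proposition \ref{prop:inv}}

\textbf{Step 1: No explosion.} The force is affine and reflections preserve $|v|$. So, given $\omega_0$, the path stays in a fixed compact set on each bounded time interval. The rate $\lambda$ is bounded there, because subgradients of $U$ are locally bounded.

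\textbf{Step 2: Chain rule.} The function $t'\mapsto U(x_{t'})-\langle\nabla U(x_t),x_{t'}\rangle$ is locally Lipschitz and minimized at $t'=t$. Hence $\frac d{dt}U(x_t)=\langle\nabla U(x_t),\dot x_t\rangle$ for almost every $t$. With $w_t=W_1(z_t)$, it follows that for almost every $t$,
\[
\tfrac d{dt}u(z_t)=\langle v_t,\nabla u\rangle,\qquad \lambda(z_t,v_t)=(\dot w_t)_+,\qquad \lambda(z_t,-v_t)=(\dot w_t)_- .
\]

\textbf{Step 3: Reversal.} For fixed bounce times $t_1<\dots<t_k<t$, the map $\omega_0\mapsto\omega_t$ is a composition of Hamiltonian flows and reflections of $v$. It is therefore a bijection preserving Lebesgue measure. When $\omega_0\sim\nu$, the joint density of $\omega_0$ and the bounce times in $[0,t]$ is a fixed constant times
\[
e^{-W_0(z_0)-|v_0|^2/2}\;\cdot\;e^{-w_0-\int_0^t(\dot w)_+}\;\cdot\;\prod_{i\le k}\lambda(\omega_{t_i-}).
\]
Each of the three factors is unchanged when the path is traversed backwards with negated velocities. For the first, flows and reflections conserve $W_0+|v|^2/2$. For the second, $w_0+\int(\dot w)_+=w_t+\int(\dot w)_-$. For the third, $\langle-v_{t_i+},\nabla u\rangle=\langle v_{t_i-},\nabla u\rangle$. Integrating over the bounce times and summing over $k$ gives $(z_t,-v_t)\sim\nu$, and hence $\omega_t\sim\nu$. \qed

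\subsection{The Langevin generator of the lifted target}

Let $Lg=\Delta g-\langle\nabla W,\nabla g\rangle$, and put $\mathcal B(g)^2=\|Lg\|^2+T^{-2}\|\nabla g\|^2$.

\begin{lemma}\label{lem:L}
(i) If $b\ge mT$, then $\|\nabla^2g\|\le\sqrt5\,\mathcal B(g)$ for all $g\in C_c^\infty(\R^{d+1})$.
(ii) The operator $L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\bar\pi)$. Its closure therefore generates the Dirichlet form $\|\nabla g\|^2$, and $(1-T^2L)^{-1}$ is a Markov operator.
\end{lemma}

\begin{proof}
(i) First replace $U$ by a mollification and $W_1$ by $\phi(u)$, where $\phi$ is a mollification of $\Lambda(\cdot)_+$. Let $\Pi$ be the projection onto the $x$-coordinates. Since $U$ is convex and $\phi$ is convex and nondecreasing,
\[
\nabla^2W\succeq m(1-\phi'(u))\Pi=\tfrac mb(\partial_yW)\,\Pi .
\]
Bochner's identity and an integration by parts in $y$ give
\[
\|Lg\|^2-\|\nabla^2g\|^2=\bar\pi(\nabla g^\top\nabla^2W\nabla g)\ge\tfrac mb\,\bar\pi(\partial_y|\nabla_xg|^2)\ge-\tfrac2T\|\nabla g\|\|\nabla^2g\| .
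\]
Hence $\|\nabla^2g\|\le\|Lg\|+2\|\nabla g\|/T\le\sqrt5\,\mathcal B(g)$. As the smoothing is removed, $W$ converges locally uniformly and $\nabla W$ converges almost everywhere and locally boundedly. Since $g$ has compact support, the inequality passes to the limit.

(ii) This is the standard cutoff argument. Let $h\in L^2(\bar\pi)$ be orthogonal to $(1-L)C_c^\infty$, and put $k=he^{-W}$. Then $\Delta k=k-\operatorname{div}(k\nabla W)\in H^{-1}_{\rm loc}$, so $k$ and $h$ belong to $H^1_{\rm loc}$. Testing the equation with $\zeta^2h$, for $\zeta\in C_c^\infty$, gives $\|\zeta h\|^2+\|\nabla(\zeta h)\|^2=\|h\nabla\zeta\|^2$. Letting $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$ shows that $h=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mix}}

Start the particle from $\nu$, and let $\mathcal E(f)=\frac12\E(f(x_\tau)-f(x_0))^2$.

\textbf{Step 1: Dynkin's formula.} Fix $g\in C_c^\infty$ and put $\psi(z,v)=\langle v,\nabla g(z)\rangle$. The generator $\mathcal L$ of the particle acts on $\psi$ by
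\[
\mathcal L\psi=v^\top\nabla^2g\,v-\langle\nabla W_0,\nabla g\rangle-2\langle v,n\rangle_+^2\langle\nabla W_1,\nabla g\rangle .
\]
Thus $\chi\triangleq\mathcal L\psi-\psi/T$ equals $\chi_1+\chi_2$, where
\[
\chi_1=Lg-\langle v,\nabla g\rangle/T+(v^\top\nabla^2g\,v-\Delta g),\qquad
\chi_2=(1-2\langle v,n\rangle_+^2)\langle\nabla W_1,\nabla g\rangle .
\]
Since $\E[f(x_0)\psi(\omega_0)]=0$, Dynkin's formula gives $\E[f(x_0)\psi(\omega_t)]=\int_0^t\E[f(x_0)\mathcal L\psi(\omega_{t'})]\,dt'$. Averaging over $t=\tau$ yields $\E[f(x_0)\chi(\omega_\tau)]=0$. On the other hand, $\omega_\tau\sim\nu$, and the average of $\chi$ over $v$ is $Lg$. Therefore
\begin{equation}\label{eq:dynkin}
\bar\pi(f\,Lg)=\E\bigl[(f(x_\tau)-f(x_0))\,\chi(\omega_\tau)\bigr].
\end{equation}

\textbf{Step 2: Bounding the two parts.} The three terms of $\chi_1$ are orthogonal under $\nu$. By Lemma~\ref{lem:L}(i),
\[
\|\chi_1\|^2=\mathcal B(g)^2+2\|\nabla^2g\|^2\le11\,\mathcal B(g)^2 .
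\]
The part $\chi_2$ may be large in $L^2$, but it is supported on the thin layer $\{u>0\}$:
\[
\langle\nabla W_1,\nabla g\rangle=\1\{u>0\}\bigl(\Delta g-Lg-\langle\nabla W_0,\nabla g\rangle\bigr).
\]
The layer has mass $1/\Lambda$ and is independent of $\nabla W_0=(mx,b)$. Also $\E|1-2\langle v,n\rangle_+^2|\le2$ and $|\Delta g|\le\sqrt{d+1}\,|\nabla^2g|$. By Cauchy--Schwarz, $\|\chi_2\|_{L^1}\le2D\Lambda^{-1/2}\mathcal B(g)=\eta\,\mathcal B(g)/12$. Since $|f|\le1$, identity \eqref{eq:dynkin} gives
\begin{equation}\label{eq:dual}
|\bar\pi(f\,Lg)|\le\bigl(\sqrt{22\,\mathcal E(f)}+\eta/6\bigr)\mathcal B(g).
\end{equation}
By Lemma~\ref{lem:L}(ii), this extends to every $g$ in the domain of the closure of $L$.

\textbf{Step 3: Choice of $g$.} Let $g$ solve $g-T^2Lg=f-\pi f$. Then $\bar\pi g=0$, $\|g\|_\infty\le2$, and $-\bar\pi(f\,Lg)=T^2\mathcal B(g)^2$. By \eqref{eq:wpi} and \eqref{eq:dual},
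\[
\sd_\pi(f)\le\|g\|+T^2\|Lg\|\le\sqrt2\,T^2\mathcal B(g)+\eta/4\le\sqrt{44\,\mathcal E(f)}+\eta/2 .
\]
Hence $\Var_\pi f\le88\,\mathcal E(f)+\eta^2/2$.

\textbf{Step 4: Iteration.} Write $K=(I+K_0)/2$, so that $\mathcal E(f)=\Var_\pi f-\Cov_\pi(f,K_0f)$. Since $K_0$ does not increase variance,
\[
\Var_\pi(Kf)\le\Var_\pi f-\tfrac12\mathcal E(f)\le\bigl(1-\tfrac1{176}\bigr)\Var_\pi f+\tfrac{\eta^2}{352}.
\]
As $|Kf|\le1$, we may iterate, which gives \eqref{eq:mix}. \qed

\section{Proofs of Section \ref{sec:cost}}\label{app:B}

\paragraph{Summary of Appendix \ref{app:B}.} We list the published results that we use, prove the two upper bounds, construct the hard targets, and then combine the bounds.

\subsection{Results from the literature}

\begin{itemize}\itemsep0pt
\item[(F1)] \cite{klartag} Let $\psi_d=C\sqrt{\log(2d)}\ge1$. Every log-concave law on $\R^{d+1}$ with covariance at most $4I$ satisfies $\E|h-\operatorname{med}h|\le\psi_d\,\E|\nabla h|$, and hence $\sd(h)\le2\psi_d\|\nabla h\|$.
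\item[(F2)] \cite{fmw} Every log-concave $\pi\propto e^{-U}$ on $\R^d$ satisfies $\Var_\pi U\le d$.
\item[(F3)] \cite[Theorem~5.14]{lv} If moreover $\pi$ has mean zero and covariance $I$, then $U(x)\le\inf U+Cd$ for $|x|\le1/9$.
\item[(F4)] \cite{sidak} The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
\item[(F5)] \cite[Theorems~1.6 and~1.7]{kv} An $R$-bounded log-concave target can be put in $1.01$-isotropic position, with probability $1-O(d^{-1/2})$, using $\widetilde O(d^{3.5})$ evaluations. After that, a sample within total variation $\eta$ costs $\widetilde O(d^3)$ evaluations. The hidden factors are polylogarithmic in $dR/\eta$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:flat}}

We work in coordinates where $A=I$, so that $\Sigma\preceq I$ and $F_A=\E_\pi|\nabla U|^2\ge d$.

\textbf{Step 1: Mixing.} The law $\bar\pi$ is log-concave. By (F2) and \eqref{eq:height}, $\Var(y)\le(d+2)/d\le3$, so the covariance of $\bar\pi$ is at most $4I$. By (F1), inequality \eqref{eq:wpi} holds with $T=2\psi_d$. Since $\|\nabla W_0\|=\sqrt d$, Proposition~\ref{prop:mix} applies with $\Lambda\le Cd\log(2d)/\eta^2$.

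\textbf{Step 2: Exact simulation of one flight.} Consider a flight starting at time $0$ from $(x,y,v_x,v_y)$, with remaining duration $\tau'\le\tau$. Along the free flow,
\[
u(z_t)=U(x+tv_x)-by-btv_y+b^2t^2/2
\]
is convex in $t$, and $\1\{u>0\}\langle v_t,\nabla u\rangle$ is a subgradient of $t\mapsto u(z_t)_+$. So the bounce rate $\lambda(t)$ is nondecreasing, and one query evaluates it.

Start with $t=0$ and $h=\tau'$, and repeat the following round while $t<\tau'$. Evaluate $\lambda(t+h)$. If $h\lambda(t+h)>1$, halve $h$. Otherwise draw a Poisson process of rate $1/h$ on $(t,t+h]$ and accept each point $t'$ with probability $h\lambda(t')$. Bounce at the first accepted point, and advance $t$ by $h$ if there is none. By monotonicity this thinning is exact. Since $t$ is always a multiple of $h$, it never passes $\tau'$.

\textbf{Step 3: Cost of one flight.} Each round uses at most two queries in expectation. Let $J$ be the number of halvings. Before the first halving there is at most one advance. After a halving to $h$ and two advances, the rate exceeds $1/(2h)$. Each further thinning round with this $h$ therefore ends the flight with probability at least $1-e^{-1/2}$. So the expected number of rounds is at most $C(1+\E J)$.

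Let $\lambda_*$ be the rate at the moment the flight ends. Suppose the $j$th halving occurs at time $t$, from $h=2^{1-j}\tau'$. Then $\lambda(t+h)>1/h$. With conditional probability at least $e^{-1}$, no bounce occurs on the part of $(t,t+h]$ where $\lambda\le1/h$, and in that case $\lambda_*>1/h$. Hence $\Pr(J\ge j)\le e\Pr(\tau\lambda_*>2^{j-1})$. Summing over $j$, the expected cost of the flight is at most $C\,\E\log(e+\tau\lambda_*)$.

\textbf{Step 4: Summing over flights.} By \eqref{eq:height} and \eqref{eq:bounce},
\[
\bar\lambda\triangleq\nu(\lambda)=\frac{\E_\pi\sqrt{d+|\nabla U|^2}}{\sqrt{2\pi}}\ge\frac13,\qquad \nu(\lambda^2)=\frac\Lambda2(d+F_A)\le\Lambda F_A .
\]
All flights but the last end in a bounce. Given $\tau$, stationarity and the compensation formula bound the expected cost by a constant times
\[
\tau\,\nu\bigl(\lambda\log(e+\tau\lambda)\bigr)+\nu\bigl(\log(e+\tau\lambda)\bigr)
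\le\tau\bar\lambda\log(e+3\tau\Lambda F_A)+\log(e+\tau\bar\lambda),
\]
where we used Jensen's inequality under $\lambda\nu/\bar\lambda$ and under $\nu$. Averaging over $\tau$ gives the stated cost.

\textbf{Step 5: Size of the score.} The bound $2\sqrt{F_A}$ follows from Cauchy--Schwarz. For the other bound, it suffices to treat a target with mean zero and covariance $I$. For $x'=\nabla U(x)/(9|\nabla U(x)|)$, convexity and (F3) give
\[
\tfrac19|\nabla U(x)|\le U(x')-U(x)+\langle x,\nabla U(x)\rangle\le Cd+\langle x,\nabla U(x)\rangle .
\]
The last term has mean $d$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

We work in coordinates where $A=I$ and $x_*=0$, so that $\|\nabla\Phi\|_{L^p}\le G$. Take $T=8\psi_d$ and $b=\max\{T,e^2G\}$.

\textbf{Step 1: Mixing.} The law of $(x,E)$ is log-concave with covariance at most $2I$. The gradient of a function $g$ with respect to $(x,E)$ has length at most $w|\nabla g|$, where $w=2+|\nabla\Phi|/b$ and $\nabla g$ is the gradient in $z$. Moreover,
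\[
\delta\triangleq2\|(w-3)_+\|\le2(G/b)^{p/2}\le2e^{-p}\le\eta/8 .
\]
Put $\tilde g=g-\operatorname{med}g$, and apply (F1) in the variables $(x,E)$ to $\tilde g|\tilde g|$. This gives
\[
\|\tilde g\|^2\le2\psi_d\|w\tilde g\|\|\nabla g\|\le2\psi_d\bigl(3\|\tilde g\|+\delta\|g\|_\infty\bigr)\|\nabla g\| .
\]
So either $\|\tilde g\|\le\delta\|g\|_\infty$ or $\|\tilde g\|\le8\psi_d\|\nabla g\|$, which proves \eqref{eq:wpi}. Since $\E_\pi X=-\E_\pi\nabla\Phi$, we have $\|\nabla W_0\|^2\le b^2+2d+G^2$. Thus Proposition~\ref{prop:mix} applies with $\log\Lambda\le C\log(d(2+G)/\eta)$.

\textbf{Step 2: The height changes slowly.} Write $\dot u=\langle v,\nabla u\rangle$. Under $\nu$ we have $\|\dot u\|_{L^p}\le2b\sqrt p$. With $\rho=2eb\sqrt p$, it follows that $\nu((|\dot u|-\rho)_+)\le\rho e^{-p}$.

Generate the bounces of the exact process from two clocks. The first thins a Poisson process of rate $\Lambda\rho$ down to the rate $\min\{\lambda,\Lambda\rho\}$. The second has rate $(\lambda-\Lambda\rho)_+$. Call the run \emph{regular} if, in each of its $N$ steps, the second clock does not ring and $\int_0^\tau(|\dot u|-\rho)_+\,dt\le1/\Lambda$. By stationarity and Markov's inequality, the run is irregular with probability at most
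\[
2N\Lambda T\rho e^{-p}\le\Lambda^{-2}\le\eta,
\]
provided the constant in the condition on $p$ is large enough. Within each step of a regular run,
\begin{equation}\label{eq:slow}
|u(z_{t'})-u(z_t)|\le\rho|t'-t|+1/\Lambda .
\end{equation}

\textbf{Step 3: Simulation.} We use a form of sphere tracing \cite{hart}. Put $\beta(z)=\max\{-u(z),2/\Lambda\}$. At time $t$, query $u(z_t)$ and take a stride of duration $\beta(z_t)/(2\rho)$, cut off at $\tau$. If $u(z_t)\le-2/\Lambda$, follow the free flow during the stride. Otherwise the stride lasts at most $1/(\Lambda\rho)$, and we simulate the first clock on it, at an expected cost of at most one query. In a regular run, \eqref{eq:slow} shows that $u\le0$ throughout every stride of the first kind. No bounce is then missed, and the simulation agrees with the exact process.

\textbf{Step 4: Cost.} In a regular run, \eqref{eq:slow} also shows that $\beta$ at most doubles during a stride. Each complete stride thus contributes at least $1/(4\rho)$ to $\int_0^\tau dt/\beta(z_t)$. By \eqref{eq:height}, $\bar\pi(1/\beta)\le C\log\Lambda$. So regular runs contribute at most $C\rho T\log\Lambda$ to the expected number of strides per step. In any run, a step has at most $1+\Lambda\rho\tau$ strides. By Cauchy--Schwarz, irregular runs therefore contribute at most $C\rho T$. Finally, $T\le C\sqrt p$, $\rho\le C(1+G)p$ and $\log\Lambda\le Cp$. \qed

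\subsection{Proof of Theorem \ref{thm:lower}}

The target will be a Gaussian confined by many hidden random walls. A typical Gaussian point violates about $r$ of them, but one query can only explore a set of walls of total intensity about one.

We may assume that $d$ is a power of two. Otherwise, use the largest power of two below $d$ and append independent standard Gaussian coordinates. Put $t=\sqrt{24\ell}$ and $r=c_1r_*$, with $c_1$ small enough that $2rt\le G$. By the hypothesis on $r_*$ and the choice of $c_1$, we may take $r$ and $d/(rt^4)$ to be larger than any given absolute constant. Let $\gamma=\mathcal N(0,I_d)$, and let $\Psi$ be the standard normal tail function. We use repeatedly that $-\Psi'(\xi)/\Psi(\xi)\le\xi+1$ for $\xi\ge0$.

\textbf{Step 1: Random walls.} Let $\mathcal G$ consist of all signed $(\log_2d)$-fold tensor products of
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
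\]
This is a group of $2d^2$ orthogonal matrices. It spans all $d\times d$ matrices, and its elements other than $\pm I$ have trace zero. Let $\Xi$ be a Poisson process on $\R^d$ with the finite intensity
\[
\mm=\frac{r}{|\mathcal G|\Psi(t)}\,\mathcal N(0,I/d),
\]
and define
\[
h_a(x)=\max_{O\in\mathcal G}\langle a,Ox\rangle,\qquad \Phi(x)=rt\,\Bigl(\max_{a\in\Xi}h_a(x)-t\Bigr)_+ .
\]

For $a\sim\mathcal N(0,I/d)$ we have $\Pr(|a|>1+\epsilon)\le e^{-d\epsilon^2/2}$ and $\Psi(t/|a|)\le\Psi(t)e^{2t^2(|a|-1)_+}$. Since $d\ge t^4$, it follows that $\E\sum_{a\in\Xi}|\mathcal G|\Psi(t/|a|)\le Cr$. Also $\mm(|a|>2)\le re^{-d/2}/\Psi(t)\le0.001$. The set $\{\Phi=0\}$ is an intersection of symmetric slabs. By (F4) and Markov's inequality, there is an absolute constant $C_1$ such that, with probability at least $0.99$,
\[
\max_{a\in\Xi}|a|\le2\qquad\text{and}\qquad\gamma(\Phi=0)\ge e^{-C_1r}.
\]
Call such $\Xi$ \emph{good}. The family consists of the corresponding targets. Each of them satisfies
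\begin{equation}\label{eq:dom}
d\pi/d\gamma\le e^{C_1r-\Phi}.
\end{equation}

For good $\Xi$, the function $\Phi$ is convex, $G$-Lipschitz and $\mathcal G$-invariant. So $\pi$ has mean zero, and $\Sigma$ and $S$ commute with $\mathcal G$, which makes them scalar. The Brascamp--Lieb inequality gives $\Sigma\preceq I$. Hence $\sqrt{\tr S}=\|x+\nabla\Phi\|\le\sqrt d+G$. This proves (i).

\textbf{Step 2: Typical points.} Let $t_1=t+(C_1+1)/t$, and define
\begin{gather*}
\mathcal T=\bigl\{x:\ \bigl||x|/\sqrt d-1\bigr|\le t^{-2},\ \ \langle x,Ox\rangle\le d/4\ \text{ for all }O\in\mathcal G\setminus\{I\}\bigr\},\\
H(x)=\{a:h_a(x)>t_1\},\qquad \mathcal F=\{x\in\mathcal T:\Xi\cap H(x)=\emptyset\}.
\end{gather*}
Bernstein's inequality for Gaussian quadratic forms gives $\gamma(\mathcal T^c)\le2e^{-cd/t^4}+2d^2e^{-cd}$. If $\Xi$ meets $H(x)$, then $\Phi(x)>(C_1+1)r$. By \eqref{eq:dom}, $\pi(\mathcal F)\ge0.99$ for good $\Xi$.

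For $x\in\mathcal T$ we have $t_1\sqrt d/|x|=t+O(1/t)$. So each half-space $\{a:\langle a,Ox\rangle>t_1\}$ has $\mm$-mass comparable to $r/|\mathcal G|$. If $x,x'\in\mathcal T$ and $\langle Ox,O'x'\rangle\le d/4$, then $\langle a,Ox+O'x'\rangle$ has variance at most $3$. The two half-spaces then intersect in a set of $\mathcal N(0,I/d)$-measure at most $e^{-2t^2/3}$. The total $\mm$-mass of $|\mathcal G|^2$ such intersections is at most $\epsilon_0r$, where
\[
\epsilon_0=|\mathcal G|e^{-2t^2/3}/\Psi(t)\le Ct\,M^{-4}d^{-2}.
\]
By the Bonferroni inequalities, there are absolute constants $c_0,C_0>0$ with
\begin{equation}\label{eq:haz}
c_0r\le\mm(H(x))\le C_0r\qquad(x\in\mathcal T).
\end{equation}

For $x,x'\in\mathcal T$, put $k(x,x')=\mm(H(x)\cap H(x'))/\mm(H(x)\cup H(x'))$. If $\max_O\langle Ox,x'\rangle\le d/4$, then $k(x,x')\le\epsilon_0/c_0\le1/(2M)$. For fixed $x\in\mathcal T$, the remaining $x'$ have $\pi$-mass at most $e^{C_1r}\cdot2d^2e^{-cd}\le1/(2M)$, by \eqref{eq:dom}. Hence, for good $\Xi$,
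\begin{equation}\label{eq:spread}
\iint_{\mathcal T^2}k\,d\pi\,d\pi\le1/M .
\end{equation}

\textbf{Step 3: One query explores unit intensity.} Strengthen the oracle so that at $x$ it returns the level $\theta(x)=\max\{t,\max_{a\in\Xi}h_a(x)\}$ and all $a\in\Xi$ with $h_a(x)=\theta(x)$. Since $\Xi$ is finite, this determines $U$ near $x$. The answer reveals $\Xi$ exactly on the set $\{a:h_a(x)\ge\theta(x)\}$. Let $\mathcal D$ be the union of these sets over the queries made so far.

We claim that, given the transcript and the algorithm's randomness, $\Xi$ outside $\mathcal D$ is Poisson with intensity $\mm$, and that each query increases $\mm(\mathcal D)$ by at most $1$ in conditional expectation. To see this by induction, answer a new query by lowering a level $\theta$ from $\infty$, stopping at $t$ or when $\{a:h_a(x)\ge\theta\}$ first meets $\Xi$. The newly swept mass $\mm(\{a:h_a(x)\ge\theta\}\setminus\mathcal D)$ is continuous in $\theta$. The sweep stops no later than at the first point of $\Xi$ outside $\mathcal D$. So the swept mass is dominated by a standard exponential, and the strong Markov property shows that the unswept part is still Poisson.

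Suppose the algorithm makes at most $q$ queries in expectation for every good $\Xi$. Abort it if it attempts more than $100q$ queries, and set $\hat\pi=\delta_0$ whenever it gives no output. Let $\Omega$ be the event that $\Xi$ is good and there is no abort. From now on $\mathcal D$ is the final explored set, so
\begin{equation}\label{eq:budget}
\E\,\mm(\mathcal D)\le100q .
\end{equation}

\textbf{Step 4: The output must have been explored.} In case (iii), let $\hat\pi$ be the point mass at the output. In both (ii) and (iii), the guarantee applied to $f=\1_{\mathcal F}$ gives
\[
\E[\1_\Omega\,\hat\pi(\mathcal F)]\ge0.99\,(0.99-0.1)-0.01\ge0.8 .
\]
Let $\mathcal C=\{x\in\mathcal T:\mm(H(x)\cap\mathcal D)\ge c_0r/2\}$. Both $\mathcal C$ and $\hat\pi$ are determined by the transcript and the algorithm's randomness. By Step~3 and \eqref{eq:haz}, a point of $\mathcal T\setminus\mathcal C$ lies in $\mathcal F$ with conditional probability at most $e^{-c_0r/2}\le0.1$. Hence $\E[\1_\Omega\,\hat\pi(\mathcal C)]\ge0.7$. Put $\varphi(a)=\hat\pi\{x\in\mathcal T:a\in H(x)\}$. By Fubini's theorem,
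\begin{equation}\label{eq:first}
\E\Bigl[\1_\Omega\int_{\mathcal D}\varphi\,d\mm\Bigr]=\E\Bigl[\1_\Omega\int_{\mathcal T}\mm(H(x)\cap\mathcal D)\,\hat\pi(dx)\Bigr]\ge0.35\,c_0r .
\end{equation}
Since $\varphi\le1$, this and \eqref{eq:budget} prove (iii).

\textbf{Step 5: Explored walls cannot be reused.} Now assume effective sample size $M$. Independently of everything else, draw i.i.d.\ vectors $a_1,a_2,\ldots$ from $\mathcal N(0,I/d)$ and i.i.d.\ uniform signs $\varepsilon_1,\varepsilon_2,\ldots$. For $x\in\mathcal T$, let $f(x)=\varepsilon_i$, where $i$ is the first index with $a_i\in H(x)$. Set $f(x)=0$ if there is no such index or if $x\notin\mathcal T$. Then $|f|\le1$, and $\E[f(x)f(x')]=k(x,x')$ on $\mathcal T^2$.

For each good $\Xi$, the guarantee and \eqref{eq:spread} show that the unaborted algorithm satisfies
\[
\E\iint_{\mathcal T^2}k\,d\hat\pi\,d\hat\pi=\E(\hat\pi f)^2\le2\,\E(\pi f)^2+2/M\le4/M .
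\]
By \eqref{eq:haz}, $\mm(H(x)\cap H(x'))\le2C_0r\,k(x,x')$. Therefore $\E[\1_\Omega\int\varphi^2\,d\mm]\le8C_0r/M$. Applying Cauchy--Schwarz to \eqref{eq:first} and using \eqref{eq:budget}, we obtain
\[
(0.35\,c_0r)^2\le100q\cdot8C_0r/M .
\]
Thus $q\ge cMr$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:law}}

\textbf{Step 1: Lower bound.} Apply Theorem~\ref{thm:lower} with $G=\sqrt F/4$. Since $d\le F/2$, each hard target has $F(\pi)\le(\sqrt d+G)^2\le F$. It is also $R$-bounded. Indeed, $\E_\pi|X|^2\le d$, and the unit ball is the level set $\{U\le1/2\}$, whose mass is at most $\pi(\mathcal T^c)\le0.01$. Hence $Q\ge cM\min\{\sqrt{F/\ell},\,d/\ell^2\}$.

\textbf{Step 2: Upper bound.} Put $\eta=1/(100M)$. Repeat the rounding in (F5) $C\log(1/\eta)$ times, and select an affine map that is close to a majority of the others. Then draw one sample as in (F5). With $\widetilde O(d^{3.5})$ queries, and outside an event of probability $2\eta$, this gives a matrix $A$ with $\Sigma\preceq A\preceq2\Sigma$ and a point that agrees with a draw from $\pi$ independent of $A$.

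Run $N=2000M$ steps of the chain of Theorem~\ref{thm:flat} from this point, and output their empirical measure. With a correct metric and an exact start, the expected cost is at most a known number $\bar q=\widetilde O(M\min\{\sqrt F,d\})$. Stop the run after $\bar q/\eta$ queries. This happens with probability at most $\eta$ after a successful burn-in, and it limits the expected cost of a failed burn-in to $2\bar q$. By \eqref{eq:mse}, the mean squared error for $|f|\le1$ is at most $801/N+\eta+4\cdot3\eta\le1/M$. Finally, $d^{3.5}\le M\sqrt d$, so the burn-in is absorbed in the bound. \qed

\end{document}
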